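# FRESHNESS IS NOT COVERAGE: WHEN FROZEN IMPUTERS CAN BE RANKED FROM INCOMPLETE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Imputers are compared on observed entries that are deliberately hidden, and then deployed on entries that were never observed. Continual competence routing assumes that the two comparisons agree. We ask when *any* use of the observed data can recover the deployment ranking. For arbitrary missingness laws independent of the values, the answer is one quantity, the *containment leverage*, computed from upward-closed families of masks. It gives the minimax ranking error up to a universal constant for one target coordinate, and up to a square-root logarithm in general. A transport of masks attains the upper bound, and secret sharing gives the lower bound. Independent outages and renewal sampling permit error $O(n^{-1/2})$ from $n$ windows of any length $L$. In contrast, if a sensor biases its sampling coin by one percent to keep to a quota, subexponentially many fresh windows are asymptotically no better than guessing. Windows recorded before the quota was introduced can still give error $2/\sqrt n$.

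## 1 INTRODUCTION

A router over frozen imputers learns from audits, which hide observed values and score their reconstruction. Continual Competence Routing (CCR; Anonymous, 2026) transfers its guarantees from audits to evaluation by assuming that their risks agree, up to a common shift, within $\delta_{\mathrm{audit}}$. Under its model, old evidence can mislead, while sufficiently informative fresh evidence recovers the winner.

We study whether this calibration can be arranged when evaluation concerns the naturally missing entries. Scoring an imputation requires its inputs *and* its target, which is one more entry than the deployed window contains. An audit can only remove entries. It must therefore find another window whose observed set contains the whole task.

Whether there are enough such windows depends on the missingness law, even when the data distribution never changes and values are missing completely at random. A regime may be unable to audit its own imputations while an earlier regime audits them easily. In this sense, *freshness is not coverage*.

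The paper makes three contributions.

1. We compute the smallest achievable calibration error exactly. We then determine the finite-sample minimax error of ranking two imputers, over all procedures and for all mask laws.
2. We show that positively associated and renewal masks have a cost independent of window length. Every stationary ergodic quota schedule instead defeats all ranking procedures on sufficiently long windows.
3. We determine minimax dynamic regret under sparse audits and data drift, up to logarithmic factors, without assuming calibration.

## 2 Related Work

**Validation by masking.** Yang et al. (2025) characterize the optimum of the mask-one-out criterion, and Näf et al. (2025) construct proper imputation scores. Closest to our objective, Shannon et al. (2026) express deployment risk as an importance-weighted loss on observed targets under an overlap condition. These works allow value-dependent missingness but do not give minimax ranking rates. We show that mask-one-out overlap is neither necessary nor sufficient for ranking with polynomially many windows. Reducing a richer mask to a poorer one is an established device (Zhou et al., 2023; Yang et al., 2026). We optimize this operation and prove that no other use of the data does much better.

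**Inference from incomplete data.** Berrett (2024) gives the efficient asymptotic variance of a given linear functional, with fixed dimension and a positive proportion of complete cases. Our result is worst-case over imputers, but needs no complete cases and has constants independent of dimension. Caramanis et al. (2026) obtain exponential lower bounds from a value-dependent component of missingness, which our bounds do not need. Parity obstructions to learning from partial views appear in Ben-David and Dichterman (1998).

**Rigidity.** The configuration of a point process outside a region can determine the number of points inside it (Ghosh and Peres, 2017). Related ideas concern insertion tolerance (Holroyd and Soo, 2013) and bounded count fluctuations (Aizenman et al., 2001). Our quota theorem uses a monotone form of this phenomenon.

**Tools.** We use the coupling principle of Strassen (1965), the modulus approach of Donoho and Liu (1991), and secret sharing (Shamir, 1979; Ito et al., 1987; Benaloh and Leichter, 1988). The online algorithm combines our estimator with expert tracking (Herbster and Warmuth, 1998) and label-efficient weighting (Cesa-Bianchi et al., 2005).

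## 3 Problem and Method

### 3.1 Ranking frozen imputers

A complete window $X\in[-1,1]^L$ has unknown law $D$. A *mask* $S\subseteq[L]$ lists its observed entries. A *task* $z=(O,i)$, with $i\notin O$, asks for $X_i$ given $X_O$. Its *footprint* is $F(z)=O\cup\{i\}$. Imputer $m$ returns $f_m(z,X_O)\in[-1,1]$. Its loss, and its risk under a deployment task law $Q$, are
$$\ell_m(z,X)=\tfrac14\big(f_m(z,X_O)-X_i\big)^2,\qquad \mu_m(D)=\mathbb E_{z\sim Q,\,X\sim D}\,\ell_m(z,X).$$
Masks and tasks are independent of values throughout.

The law $Q$ is arbitrary. The main example averages over the entries that are naturally missing under a mask law $P$:
$$Q_P(O,i)=\frac{P(O)\,\mathbf 1\{i\notin O\}}{\sum_j \Pr_{S\sim P}(j\notin S)}.$$

The evidence consists of $n$ independent windows from $D$, seen through independent masks $S_s\sim P_s$. Put $\nu=\sum_{s\le n}P_s$. Different $P_s$ describe missingness drift, and point masses describe conditioning on the realized masks.

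A selector $\widehat m$ knows the imputers, $Q$, and every $P_s$. It may process the observed values in any way. Define
$$\mathfrak R=\sup_{f_1,f_2}\ \inf_{\widehat m}\ \sup_D\ \mathbb E\Big[\mu_{\widehat m}(D)-\min_m\mu_m(D)\Big].$$
We write $\mathfrak R_n(P,Q)$ when every $P_s=P$. A coin flip shows that $\mathfrak R\le1/2$.

### 3.2 Containment leverage

An *up-set* is a family $U$ of masks closed under taking supersets. Write $Q(U)=Q\{z:F(z)\in U\}$. For a function $g$ on masks, write $Q(g)=\mathbb E_Q\,g(F(z))$ and $\nu(g)=\sum_S\nu(S)g(S)$. The *containment leverage* and its graded version are
$$\rho(\nu,Q)=\max_{U\text{ up-set}}\frac{Q(U)}{\sqrt{\max\{1,\nu(U)\}}},$$
$$\varepsilon(\nu,Q)=\max\big\{Q(g):\ g\text{ increasing},\ 0\le g\le1,\ \nu(g^2)\le1\big\}.$$
Both lie in $(0,1]$. They are large when deployment often requires a kind of mask that the evidence rarely supplies.

### 3.3 Transported audits

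A *plan* assigns mass $\pi(z,S)\ge0$ to pairs with $F(z)\subseteq S$ and $\nu(S)>0$. Its marginals are written $\pi(z)$ and $\pi(S)$, and we require $\pi(z)\le Q(z)$. Its unassigned mass and weights are
$$b=1-\sum_z\pi(z),\qquad w(S)=\pi(S)/\nu(S).$$
Choose a plan minimizing the convex objective
$$b+\frac{\nu(w^2)}{2\varepsilon}.\tag{1}$$
For each window with positive weight, draw a task $z_s$ with probability $\pi(z_s,S_s)/\pi(S_s)$. Hide everything outside that task's input set, and score its target. The *transported audit* selects the minimizer of
$$\widehat\mu_m=\sum_s w(S_s)\,\ell_m(z_s,X^{(s)}).$$
It calls each imputer at most once per window.

## 4 Why Audit Evidence Must Contain the Task

Proofs for this section are in Appendices A and B.

### 4.1 The best possible calibration

An *audit rule of rate* $q$ sees $S\sim P$ and either abstains or draws a task with footprint inside $S$. It draws a task with overall probability $q$. Let $\mu_m^{\mathrm{audit}}$ be the mean loss conditional on doing so. The rule's *calibration error* is the supremum, over imputer pairs and data laws, of
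$$\inf_c\max_m|\mu_m^{\mathrm{audit}}-\mu_m-c|.$$
This is the quantity that CCR bounds by $\delta_{\mathrm{audit}}$, applied to risks averaged over contexts.

**Proposition 1 (Exact calibration frontier).** *For $0<q\le P(S\ne\varnothing)$, the smallest calibration error of a rule of rate $q$ is*
$$\delta^*(q)=\max_{U\text{ up-set}}\big[Q(U)-P(U)/q\big].$$

Failure of calibration does not by itself prevent ranking. A selector could inspect the imputers, fit a model of the data, or combine overlapping windows. The next theorem covers all such procedures.

### 4.2 Masking is minimax optimal

**Theorem 2 (Containment leverage determines ranking error).** *For every $L$, $n$, $P_1,\dots,P_n$ and $Q$,*
$$\frac{\rho}{10}\ \le\ \mathfrak R\ \le\ \varepsilon\ \le\ \rho\Big(2+\sqrt{\tfrac12\ln(1/\rho)}\Big).\tag{2}$$
*The transported audit achieves the bound $\varepsilon$. If all tasks in the support of $Q$ have the same target coordinate, then*
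$$\varepsilon/10\le\mathfrak R\le\varepsilon.\tag{3}$$
*For arbitrary $Q$, every up-set $U$ also gives*
$$\mathfrak R\ge\tfrac12\big(Q(U)-\nu(U)\big).\tag{4}$$

For each up-set, we construct data whose entries hold shares of the winner's identity. Masks outside the up-set reveal nothing about that identity, while tasks with footprints inside it separate the two imputers. The logarithm in (2) cannot be removed (Appendix B.3).

## 5 Consequences for Missingness Regimes

We apply the characterization to three questions. **RQ1** asks which regimes can audit themselves. **RQ2** asks whether fresh windows can be worse than stale ones. **RQ3** asks what routing costs without assumed calibration. Proofs are in Appendices C and D.

### 5.1 RQ1: Outages and renewal sampling can be audited

A mask law is *associated* if any two increasing functions of the mask have nonnegative covariance. This includes missing sets formed as unions of independent outages of arbitrary shapes (Esary et al., 1967).

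**Theorem 3 (Rates independent of window length).** *The bound $\mathfrak R_n(P,Q_P)\le\sqrt{\kappa/n}$ holds in both of the following cases.*

*(i) The law $P$ is associated, and $\kappa=1/\min_iP(i\in S)$.*

*(ii) The law $P$ is the restriction to $[L]$ of a stationary renewal set $\mathcal O\subseteq\mathbb Z$ with mean spacing $1<\bar\tau<\infty$, and spacing one has positive probability. Here $\kappa=\bar\tau/u_*^2$, where $u_*=\inf_{k\ge1}\Pr(k\in\mathcal O\mid0\in\mathcal O)>0$.*

Hiding several entries can be essential. Suppose that the spacings take the values 1 and 3. Filling a missing entry $i\in\{3,\dots,L-2\}$ creates a spacing of 2, which never occurs. Mask-one-out therefore never produces these tasks, although they have deployment mass $1-4/L$. No reweighting repairs this, whereas transported audits attain $O(n^{-1/2})$.

### 5.2 RQ2: A quota can make fresh evidence useless

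An observation set $\mathcal O\subseteq\mathbb Z$ follows a *quota schedule* of rate $a\in(0,1)$ if there is a stationary ergodic real process $H$ with
$$H_t=H_{t-1}+a-\mathbf 1\{t\in\mathcal O\}.$$
Thus $H_t$ is the backlog of measurements owed. No moment or mixing condition is imposed.

**Theorem 4 (Quota schedules defeat every selector).** *Let $P$ be the law of $\mathcal O\cap[L]$ for a quota schedule. There is a sequence $\delta_r\to0$, depending only on the schedule, such that for all $n$ and $1\le r<L/2$,*
$$\mathfrak R_n(P,Q_P)\ge\frac12-\frac rL-\Big(n+\frac1{1-a}\Big)\delta_r.$$
*In particular, $\mathfrak R_n(P,Q_P)\to1/2$ as $L\to\infty$ for each fixed $n$. Up to an additive $1/L$, the bound holds with imputers of polynomial circuit size and entries of $O(L^3\log L)$ bits.*

For a concrete schedule, fix $\gamma\in(0,1/2)$, take $a=1/2$, and let $H_t\in\frac14+\frac12\mathbb Z$. Observe time $t$ with probability $\frac12+\gamma$ if $H_{t-1}>0$, and with probability $\frac12-\gamma$ otherwise. Let $P_\gamma$ be the stationary mask law and put $Q_\gamma=Q_{P_\gamma}$. Every mask has positive probability. Let $P^\circ$ observe entries independently with probability $\frac12+\gamma$.

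**Corollary 5 (Stale windows can be exponentially better).** *For fixed $\gamma$, as $L\to\infty$,*
$$\mathfrak R_n(P_\gamma,Q_\gamma)\to\tfrac12\qquad\text{whenever }\ln n=o(L).$$
*The number of $P_\gamma$-windows needed for error $1/4$ is $e^{\Theta(L)}$. In contrast, for all $L$ and $n$,*
$$\mathfrak R_n(P^\circ,Q_\gamma)\le2/\sqrt n.$$

Taking $\gamma=0.01$ describes a sensor that changes from independent 51% sampling to a softly enforced 50% quota, while the data law stays fixed. The old windows rank imputers for the new regime at the parametric rate. In the worst case, subexponentially many new windows cannot rank them.

### 5.3 RQ3: The same quantity governs continual routing

Fix $P$, $Q$, and $K\ge2$ imputers. Over $T\ge2$ rounds, independent windows have laws $D_1,\dots,D_T$, fixed in advance with at most $M$ constant segments. The router's choice may depend on the current task and on past audits. After each decision, independently with probability $p$, it sees the window through a mask drawn from $P$.

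The loss in a round is averaged over tasks from $Q$. Dynamic regret is the expected total loss minus $\sum_t\min_m\mu_m(D_t)$.

**Theorem 6 (Routing without assumed calibration).** *Put $n=pT/M$. For every library, there is a router with dynamic regret at most*
$$2T\sqrt{\ln(KT)}\ \varepsilon(nP,Q).$$
*If $M$ divides $T$, there is a pair of imputers for which every router has worst-case dynamic regret at least $T\rho(nP,Q)/10$.*

The regimes of Theorem 3 therefore allow regret $2\sqrt{\kappa MT\ln(KT)/p}$. Under $P_\gamma$, worst-case regret remains linear until each segment contains exponentially many audits.

## 6 Discussion and Limitations

**What a router should remember.** Under missingness drift, an old audit *loss* may describe a task that no longer occurs. The old *window* can still be masked again for current tasks. Corollary 5 shows that discarding it can have an exponential cost.

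**Scope and limitations.** The lower bounds are worst-case over imputers and data laws. They do not show that calibration fails on the CCR benchmark, whose evaluation targets are themselves controlled holdouts. Structural assumptions, such as a short receptive field, can make a particular library easier to rank.

The upper bounds require value-independent masks and knowledge of $\nu$ and $Q$. Conditioning on the observed masks and pending tasks supplies this knowledge and makes (1) polynomial in size, but can greatly increase the leverage. For general laws, we make no computational claim. With several target coordinates, the bounds in (2) can differ by a factor of order $\sqrt{\ln(1/\rho)}$.

## 7 Conclusion

Whether frozen imputers can be ranked is determined by how often observed masks contain deployment tasks, measured over up-sets. Reweighted masking is essentially optimal among all procedures. Renewal sampling and positively associated outages supply the evidence needed to audit themselves, while quota schedules on long windows do not.

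## A Calibration and Transported Audits

### A.1 Proof of Proposition 1

Let $\widetilde Q$ be a rule's task law, conditional on drawing a task. Its calibration error is at most $\mathrm{TV}(\widetilde Q,Q)$, because losses lie in $[0,1]$. For equality, take $X\equiv1$ and a set $A$ of tasks attaining the total variation. Imputers with outputs $\pm1$ can have losses $\mathbf 1_A$ and $1-\mathbf 1_A$. Their discrepancies are $\pm\mathrm{TV}(\widetilde Q,Q)$, and no common shift reduces both.

A footprint in an up-set $U$ can come only from a mask in $U$. Thus $q\widetilde Q(U)\le P(U)$, and the error is at least $\delta^*(q)$.

Conversely, form a network with capacity $Q(z)$ from the source to task $z$, infinite capacity from $z$ to each $S\supseteq F(z)$, and capacity $P(S)/q$ from $S$ to the sink. Consider a finite cut with task set $A$ on the source side, and let $U$ be the up-set generated by their footprints. The cut has value at least
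$$1-Q\{z\in A\}+P(U)/q\ \ge\ 1-Q(U)+P(U)/q\ \ge\ 1-\delta^*(q).$$
Hence there is a flow $\pi$ of at least this value. The nonempty masks have total capacity at least one, so we can complete $\pi$ to mass one by assigning arbitrary admissible tasks to their spare capacity.

On seeing $S$, draw $z$ with probability $q\pi(z,S)/P(S)$. This rule has rate $q$, and its task law shares mass at least $1-\delta^*(q)$ with $Q$. □

### A.2 The optimal plan

**Lemma 7 (Bias and variance of the plan).** *For any finite measure $\nu$, a minimizer of (1) satisfies, for some $v\in[0,1]$,*
$$\nu(w^2)=\varepsilon^2v,\qquad b\le\varepsilon(1-v).$$

*Proof.* A minimizer exists by compactness. Put $h=w/\varepsilon$ and $v=\nu(h^2)$. The derivative of (1) in $\pi(z,S)$ is $h(S)-1$. For masks in the support of $\nu$, removing, moving and adding mass give three conditions:

1. $h(S)\le1$.
2. If $\pi(z,S)>0$ and $S'\supseteq F(z)$, then $h(S)\le h(S')$.
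3. If $\pi(z)<Q(z)$ and $S'\supseteq F(z)$, then $h(S')=1$.

Define
$$g(A)=\min\{h(S):S\supseteq A,\ \nu(S)>0\},$$
with an empty minimum equal to one. This function is increasing and takes values in $[0,1]$.

It agrees with $h$ on the support of $\nu$. This is immediate when $h(S)=0$, and otherwise follows from condition 2 applied to a task assigned to $S$. Also, $g(F(z))=h(S)$ whenever $\pi(z,S)>0$, and $g(F(z))=1$ whenever $z$ has unassigned mass. Therefore
$$Q(g)=b+\sum_S\pi(S)h(S)=b+\varepsilon v.$$
The function $g/\max\{1,\sqrt v\}$ is feasible in the definition of $\varepsilon$, so
$$b+\varepsilon v\le\varepsilon\max\{1,\sqrt v\}.$$
This excludes $v>1$ and gives the claim. □

### A.3 Proof of the upper bounds in Theorem 2

Let $\Delta=\mu_1-\mu_2$ and $\widehat\Delta=\widehat\mu_1-\widehat\mu_2$. Independence of masks and values gives
$$\mathbb E\widehat\Delta=\sum_z\pi(z)\,\mathbb E[\ell_1(z,X)-\ell_2(z,X)].$$
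Loss differences lie in $[-1,1]$. Thus the absolute bias is at most $b$, and independence across windows bounds the variance by $\nu(w^2)$. Selecting by the sign of $\widehat\Delta$ incurs excess at most $|\widehat\Delta-\Delta|$. By Lemma 7,
$$\mathfrak R\le\varepsilon\sqrt{(1-v)^2+v}\le\varepsilon.$$

For a feasible $g$, each $\{g>u\}$ is an up-set. Hence
$$Q(g)=\int_0^1Q(g>u)\,du\le\rho+\rho\int_\rho^1\Big(1+\sqrt{\nu(g>u)}\Big)du.$$
Since $\int_0^12u\,\nu(g>u)\,du=\nu(g^2)\le1$, Cauchy–Schwarz bounds the integral of the square root by $\sqrt{\frac12\ln(1/\rho)}$. □

## B Lower Bounds by Secret Sharing

### B.1 The hard pair

Let $\mathcal A$ be an up-set that does not contain the empty set. A *perfect sharing* of a sign $C$ for $\mathcal A$ gives each coordinate a finite random share. The shares of any set in $\mathcal A$ determine $C$. The shares of any other set have a law that does not depend on $C$.

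Such a sharing always exists (Ito et al., 1987). Independently for each $O\in\mathcal A$, give the members of $O$ uniform signs conditioned to have product $C$. A set outside $\mathcal A$ misses a member of every such $O$, so it sees only independent uniform signs.

**Lemma 8 (Hard pair).** *Let $g$ be increasing with values in $[0,1]$. Suppose that $g=c\mathbf 1_U$ for an up-set $U$, or that only tasks with one fixed target are considered. There are imputers $f_\pm$ and data laws $D_\pm$ such that:*

*(a) under $D_\sigma$, on every task $z$, the mean loss of $f_{-\sigma}$ exceeds that of $f_\sigma$ by at least $0.45\,g(F(z))$;*

*(b) for every $S$, the Kullback–Leibler divergence between the two laws of $X_S$ is at most $0.55\,g(S)^2$.*

*Proof.* Random signs with means $\beta$ and $-\beta$, for $0\le\beta\le1/2$, have divergence
$$\beta\ln\frac{1+\beta}{1-\beta}\le2(\ln3)\beta^2\le0.55\,(2\beta)^2.\tag{5}$$

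**Case $g=c\mathbf 1_U$.** Under $D_\sigma$, draw a sign $Z$ with mean $\sigma c/2$. For each coordinate $i$, put
$$U_i=\{O\subseteq[L]\setminus\{i\}:O\cup\{i\}\in U\}.$$
If $\varnothing\in U_i$, set $C_i=1$. Otherwise draw a uniform sign $C_i$ and share it for $U_i$. These operations are independent across $i$ and independent of $Z$.

Let $e_i\in[0,1]$ be an injective code of all shares held by coordinate $i$. With $\alpha=0.1$, set
$$X_i=C_iZ\,(1-\alpha e_i).\tag{6}$$
Observing $X_i$ is equivalent to observing $C_iZ$ and the shares held by $i$.

On a task $(O,i)$ with footprint in $U$, the inputs determine $C_i$, and we let $f_\pm=\pm C_i$. On other tasks, both imputers return zero. In the first situation,
$$\ell_--\ell_+=C_iX_i=Z(1-\alpha e_i).$$
Since $e_i$ is independent of $Z$, this proves (a).

For $S\in U$, the observation is generated from $Z$ by a channel that does not depend on $\sigma$. Thus (5) and data processing give (b).

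For $S\notin U$, group the observation by the index $i$ of $C_i$. If $i\notin S$, this group contains only shares of $C_i$. If $i\in S$, it also contains $C_iZ$. But then $S\setminus\{i\}\notin U_i$, so the visible shares are independent of the uniform sign $C_i$. In both situations, the group's conditional law given $Z$ does not depend on $Z$. The groups are conditionally independent, so the divergence is zero.

**Case of a fixed target $i$.** List the positive values of $g$ on masks containing $i$ as $g_1<\dots<g_J$. If there are none, the claim is trivial. Draw a sign $Z_J$ with mean $\sigma g_J/2$, and independent signs $N_k$ with means $g_k/g_{k+1}$ for $k<J$. Define $Z_k=Z_{k+1}N_k$, so that $\mathbb EZ_k=\sigma g_k/2$.

If $g(\{i\})>0$, set $X_i=Z_1$. Otherwise let $X_i$ be an independent uniform sign. Using independent sharing randomness, share each $C_k=X_iZ_k$ for
$$\{O\subseteq[L]\setminus\{i\}:g(O\cup\{i\})\ge g_k\}.$$
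This family contains $\varnothing$ only if $k=1$ and $g(\{i\})>0$. In that case $C_1=1$ needs no sharing. Each coordinate other than $i$ stores an injective code of its shares.

On tasks with $g(F(z))=g_k$, let $f_\pm=\pm C_k$. On the remaining tasks, return zero. The loss difference at level $k$ is $C_kX_i=Z_k$, which proves (a).

For (b), there are three possibilities.

- If $i\in S$ and $g(S)=g_k$, the visible shares at higher levels are independent noise. The remaining observation is generated from $(Z_1,\dots,Z_k)$, and hence from $Z_k$, by a channel free of $\sigma$. Apply (5).
- If $i\in S$ and $g(S)=0$, the observation is a uniform sign and independent noise.
- If $i\notin S$, the observation is generated from the signs $C_k=C_1N_1\cdots N_{k-1}$. Here $C_1$ is either constant or uniform and independent of the $N_k$. Their joint law does not depend on $\sigma$. □

### B.2 Proof of the lower bounds in Theorem 2

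Apply Lemma 8 to a function with $\nu(g^2)\le1$. The divergence between the two laws of the entire evidence is at most $0.55\,\nu(g^2)\le0.55$. Pinsker's inequality bounds their total variation by $0.53$.

Every selector therefore errs with probability at least $0.235$, averaged over $\sigma$. Its average excess is at least
$$0.235\cdot0.45\,Q(g)\ge Q(g)/10.\tag{7}$$
Taking $g=\mathbf 1_U/\sqrt{\max\{1,\nu(U)\}}$ proves the lower bound in (2). For a fixed target, taking the maximizer defining $\varepsilon$ proves (3).

For (4), use (6) with $Z=\sigma$. The risk gap is at least $(1-\alpha)Q(U)$. The two experiments have the same law conditional on any mask sequence avoiding $U$, so their total variation is at most $\nu(U)$. The average excess is at least
$$\tfrac12(1-\alpha)Q(U)(1-\nu(U))\ge\tfrac12(1-\alpha)\big(Q(U)-\nu(U)\big).$$
Let $\alpha\downarrow0$. □

### B.3 The logarithm is necessary

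Take a strict chain $S_1\supset\dots\supset S_J\ni i$. Provide $4^k$ windows with mask $S_k$, and give task $(S_k\setminus\{i\},i)$ probability $2^k/(2^{J+1}-2)$. An up-set meets this chain in an initial segment, which gives $2^{-J-1}\le\rho\le2^{-J}$.

Set $g(A)=\max\{2^{-k}/\sqrt J:S_k\subseteq A\}$, with an empty maximum equal to zero. Then $\nu(g^2)=1$ and $Q(g)\ge\sqrt J\,2^{-J-1}$. By (2) and (3), $\mathfrak R$ has order $\rho\sqrt{\ln(1/\rho)}$.

## C Missingness Regimes

We repeatedly use the implication
$$Q(U)\le\kappa P(U)\text{ for all up-sets }U\quad\Longrightarrow\quad\varepsilon(nP,Q)\le\sqrt{\kappa/n}.\tag{8}$$
Indeed, for feasible $g$, integration over the level sets of $g^2$ gives $Q(g)^2\le Q(g^2)\le\kappa P(g^2)\le\kappa/n$.

### C.1 Proof of Theorem 3

Fix an up-set $U$, and let $E_i$ be the increasing event $\{S\cup\{i\}\in U\}$. By (8) and the definition of $Q_P$, it suffices to show
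$$P(i\notin S,\,E_i)\le\kappa\,P(i\notin S)\,P(U).\tag{9}$$

For (i), association gives $P(i\notin S,E_i)\le P(i\notin S)P(E_i)$ and
$$P(i\in S)P(E_i)\le P(i\in S,E_i)\le P(U).$$
Together these imply (9).

For (ii), let $\phi_k$ be the spacing probabilities and put $u_k=\Pr(k\in\mathcal O\mid0\in\mathcal O)$. We have $u_k\ge\phi_1^k>0$, and $u_k\to1/\bar\tau$ by the renewal theorem. Hence $u_*>0$.

For $j,k\ge1$, let $G_{jk}$ be the event that $i-j$ and $i+k$ are consecutive points of $\mathcal O$. Let $G'_{jk}$ be the event that $i-j$, $i$ and $i+k$ all belong to $\mathcal O$. Their probabilities are $\phi_{j+k}/\bar\tau$ and $u_ju_k/\bar\tau$.

Conditional on either event, the configuration outside the open interval $(i-j,i+k)$ has the same law. Inside that interval, $\mathcal O\cup\{i\}$ equals $\{i\}$ under the first event, while $\mathcal O$ contains $i$ under the second. Monotonicity gives
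$$\Pr(E_i\mid G_{jk})\le\Pr(S\in U\mid G'_{jk})\le\frac{\bar\tau P(U)}{u_ju_k}.$$
Since $\sum_{j,k\ge1}\phi_{j+k}=\bar\tau-1$, summing yields
$$P(i\notin S,E_i)\le(\bar\tau-1)P(U)/u_*^2.$$
Now $P(i\notin S)=(\bar\tau-1)/\bar\tau$ proves (9). □

### C.2 Proof of Theorem 4

Stationarity gives $(H_t-H_0)/t\to0$ in probability. These ratios are bounded, so taking expectations shows that $\Pr(t\in\mathcal O)=a$.

Let $Y,Y'$ be independent copies of $H_0$, and put
$$\theta_0=\Pr(Y-Y'\ge\tfrac12),\qquad\theta_1=\Pr(Y-Y'\ge-\tfrac12),\qquad\xi=(\theta_1-\theta_0)/5.$$
Some interval of length $1/4$ has positive probability under $H_0$, so $\xi>0$.

Let $\delta_r$ be the probability that the empirical distribution function of $r$ consecutive values of $H$ is more than $\xi$ from that of $H_0$ in supremum norm. A finite quantile bracketing reduces this event to deviations in finitely many averages of indicators. The ergodic theorem therefore gives $\delta_r\to0$.

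Define the increasing function
$$W(S)=\frac1{r^2}\sum_{s=0}^{r-1}\ \sum_{t=L-r+1}^{L}\mathbf 1\Big\{|S\cap(s,t]|-a(t-s)\ge\tfrac12\Big\},$$
and the up-set $U=\{W>\theta_0+2\xi\}$. For $S=\mathcal O\cap[L]$, the surplus inside the indicator equals $H_s-H_t$. Adding a missing index $i$ with $r<i\le L-r$ raises every surplus by one.

Except with probability $2\delta_r$, both blocks of $H$ in this sum have empirical distribution functions within $\xi$ of the truth. Replacing either empirical law by the true law then changes the average of $\mathbf 1\{H_s-H_t\ge c\}$ by at most $\xi$, for any $c$. On this event,
$$W(S)\le\theta_0+2\xi,\qquad W(S\cup\{i\})\ge\theta_1-2\xi=\theta_0+3\xi$$
for every such missing $i$. Consequently,
$$P(U)\le2\delta_r,\qquad Q_P(U)\ge\frac{(L-2r)(1-a-2\delta_r)}{L(1-a)}\ge1-\frac{2r}L-\frac{2\delta_r}{1-a}.$$
Substitution in (4) proves the bound. Letting $L\to\infty$ and then $r\to\infty$ proves the limit.

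Finally, each family $U_i$ in Lemma 8 is a threshold of at most $r^2$ thresholds on at most $L$ coordinates. Shamir's scheme perfectly shares a field element for any threshold, with one field element per share and polynomial-time reconstruction, provided that the field is larger than the number of shares.

Apply it to the top threshold, and then independently share each resulting value for its bottom threshold (Benaloh and Leichter, 1988). A field of size $O(L^2)$ suffices. Over all $L$ targets, each coordinate holds $O(L^3\log L)$ bits. Taking $\alpha$ to be a power of two in $(1/(2L),1/L]$ in (6) proves the last assertion. □

### C.3 Proof of Corollary 5

The backlog is an irreducible nearest-neighbor chain with a constant drift toward the origin. By detailed balance, its stationary probabilities at $\pm(\frac14+\frac k2)$ are proportional to $\big(\frac{1-2\gamma}{1+2\gamma}\big)^k$. Its return time to $1/4$, and its hitting time of $1/4$ from stationarity, have exponential tails.

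Let $\psi$ be bounded with stationary mean zero. Its sums over successive excursions from $1/4$ are independent, identically distributed and centered, with exponential tails. Fix $x>0$. Chernoff's inequality and a union bound show that the first $r$ partial sums of these excursion sums are all at most $xr$ in absolute value, except with probability exponentially small in $r$.

The initial hitting time and the longest of the first $r$ excursions are also at most $xr$, with the same type of exception. They control the two incomplete pieces of a path of length $r$. Thus averages of $\psi$ concentrate exponentially. Applying this to the finitely many centered indicators in Appendix C.2 gives
$$\delta_r\le C_\gamma e^{-c_\gamma r}.$$

If $\ln n=o(L)$, take $r=\lceil\sqrt{L\ln(2n)}\rceil$ in Theorem 4 to obtain the limit $1/2$. Taking $r=\lfloor L/8\rfloor$ shows that error $1/4$ requires $e^{\Omega(L)}$ windows. Conversely, every nonempty up-set contains the complete mask, whose probability is at least $(\frac12-\gamma)^L$. By (8), $e^{O(L)}$ windows suffice.

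For the last claim, generate the two masks with common uniform random variables. This couples $S\sim P_\gamma$ and $S^\circ\sim P^\circ$ so that $S\subseteq S^\circ$. For every up-set $U$,
$$Q_\gamma(U)\le\frac2L\sum_i\Pr(S^\circ\cup\{i\}\in U)=\frac2L\sum_i\Pr(S^\circ\in U\mid i\in S^\circ)\le4P^\circ(U).$$
Apply (8). □

## D Continual Routing

*Proof of Theorem 6.* Put $\Lambda=M\ln(KT)$ and $N=pT/\Lambda$. Use the plan of Lemma 7 for $\nu=NP$, and write $\varepsilon=\varepsilon(NP,Q)$. With audit indicator $A_t$, define
$$\widehat\ell_{m,t}=\frac{A_tN}{p}\,w(S_t)\,\ell_m(z_t,X^{(t)}).$$
These estimates are nonnegative and, conditional on the past, satisfy
$$\mu_m(D_t)-b\le\mathbb E\widehat\ell_{m,t}\le\mu_m(D_t),\qquad \mathbb E\widehat\ell_{m,t}^{\,2}\le\frac Np\nu(w^2)=\frac{T\varepsilon^2v}{\Lambda}.$$

There are at most $e^\Lambda$ expert sequences with at most $M$ constant segments. Run exponential weights over them with learning rate $\eta$, and sample the deployed expert from the induced distribution $q_t$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the standard bound, against every such sequence $(m_t)$,
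$$\sum_t\Big(\sum_mq_t(m)\widehat\ell_{m,t}-\widehat\ell_{m_t,t}\Big)\le\frac\Lambda\eta+\frac\eta2\sum_{t,m}q_t(m)\widehat\ell_{m,t}^{\,2}.$$
Take the sequence of segment winners and $\eta=\Lambda/(T\varepsilon)$. After taking expectations, the regret is at most
$$T\varepsilon+\tfrac12T\varepsilon v+Tb\le2T\varepsilon.$$
Rescaling a feasible $g$ shows that $\varepsilon(NP,Q)\le\sqrt{\ln(KT)}\,\varepsilon(nP,Q)$. This proves the upper bound.

For the lower bound, take $U$ attaining $\rho(nP,Q)$ and apply Lemma 8 to $g=\mathbf 1_U/\sqrt{\max\{1,nP(U)\}}$. Divide time into $M$ equal segments and assign each an independent uniform sign $\sigma$. Within that segment, use $D_\sigma$.

Fix a round and condition on the other segments' signs. Only earlier audits in the current segment carry information about its sign. Their divergence is at most
$$0.55\,(pT/M)\,P(g^2)\le0.55.$$
On each task, the router therefore chooses $f_{-\sigma}$ with average probability at least $0.235$. Lemma 8(a) holds task by task, so (7) gives expected excess at least $\rho(nP,Q)/10$ in every round. Summing over rounds and choosing a worst sign sequence completes the proof. □
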